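# The worst-case value of balancing inequalities in open vehicle routing

Claude

*Autonomous unpublished manuscript*

The two-index formulation of the *capacitated open vehicle routing problem* (COVRP), due to Letchford, Lysgaard and Eglese, needs a class of *balancing* inequalities that the closed problem does not. We ask what these inequalities are worth in the worst case, when costs are symmetric and satisfy the triangle inequality. Without them, the linear programming bound can be zero while the optimum is positive. With them, and with a free fleet size, the optimum is at most $7/3$ times the bound for arbitrary unsplittable demands, and no constant below 2 is possible. The proof gives a deterministic $7/3$-approximation algorithm. With no capacity limit and any prescribed number of vehicles, the ratio is at most $(1+\sqrt5)/2$, again by a polynomial-time algorithm. If every valid inequality of the closed problem is added, the worst-case ratio for a fixed fleet is exactly $3/2$. Unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, no further class of inequalities with short certificates lowers this last ratio.

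**Keywords:** vehicle routing; integrality gap; approximation algorithms; matroid intersection

## Introduction

An *open* vehicle route leaves the depot and stops at its last customer. Letchford *et al* (2007) formulated the COVRP by directing only the edges at the depot. They found that the usual degree and capacity constraints then admit paths with two starts or two ends, and they introduced the balancing inequalities to exclude these.

They also divided the valid inequalities into *symmetric* ones, inherited from the closed problem (the CVRP), and *asymmetric* ones. They showed by example that the symmetric and balancing inequalities together do not describe the COVRP polytope. This raises a quantitative question. How much of the optimal cost do the balancing inequalities secure, how much more could the whole polyhedral theory of the CVRP secure, and can asymmetric inequalities recover the rest? Goemans (1995) asked questions of this kind for the travelling salesman problem, but they do not seem to have been asked for open routes.

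Worst-case analysis of the closed problem goes back to the tour-splitting heuristics of Haimovich and Rinnooy Kan (1985) and Altinkemer and Gavish (1987), refined by Friggstad *et al* (2022). Recently, Zhao and Xiao (2026) obtained the ratio 2 for unit demands, and Wang (2026) obtained $5/2$ for arbitrary demands. These ratios are measured against the optimum, and they double if the algorithms are used as black boxes for the COVRP. We have found no published guarantee for the COVRP itself.

For open routes without capacities, Hoogeveen (1991) gave the ratio $3/2$ for one vehicle, and Wu *et al* (2024) gave $2-1/(K+2)$ for at most $K$ vehicles. Ratios below 2 for an arbitrary number of vehicles are known for two related problems in which both ends of each route are prescribed (Zhao *et al*, 2026; Alimi and Ruderer, 2026).

In this paper, $G$ is a complete graph on the depot 0 and the customer set $V_c=\{1,\dots,n\}$. The costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. Distinct vertices may be at distance zero, and we write $d_i=c_{0i}$. Customer $i$ has demand $0<q_i\le Q$ and must be served by a single vehicle of capacity $Q$. The fleet is either *free* or *fixed* at exactly $K$ non-empty routes. All data are rational.

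Let OPT be the optimal cost and LB the bound given by the degree, rounded capacity and balancing constraints. We prove the following.

- With a free fleet, a solution of cost at most $\frac73\,\mathrm{LB}$ can be found in polynomial time, and $\mathrm{OPT}/\mathrm{LB}$ can approach 2. This guarantee is better than the best published one for the closed problem, although it is measured against a lower bound.
- With no capacity limit and any fixed fleet, a solution of cost at most $\frac{1+\sqrt5}{2}\,\mathrm{LB}$ can be found in polynomial time. For arbitrary $K$, this lowers the best known constant from 2 to about 1.618.
- With a fixed fleet and all symmetric inequalities added, the worst-case ratio is exactly $3/2$. Unless $\mathcal{NP}=\text{co-}\mathcal{NP}$, it stays $3/2$ after any class with short certificates is added as well.

Several ingredients come from earlier work. Bae and Rathinam (2012) used matroid intersection for multiple Hamiltonian path problems. The idea of letting a saving in tree doubling pay for the splitting is due to Zhao and Xiao (2026), and the splitting rule is the $\delta$-tank rule of Friggstad *et al* (2022). An open-route version of the Zhao–Xiao argument with classical splitting would give the ratio 3. We reach $7/3$ by making each customer the last on a route with probability at least $q_i/Q$, and by noting that no cut is ever needed after a last customer.

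The remainder of the paper has four sections. The first shows that the relaxation decomposes into *marked forests*. The second bounds $\mathrm{OPT}/\mathrm{LB}$, the third treats further inequalities, and the last lists open questions.

## Formulation and marked forests

### Formulation

We use the notation of Letchford *et al* (2007). There is a variable $x_e$ for each edge between customers. The variables $y_{0i}$ and $y_{i0}$ indicate that a route starts and ends at $i$, respectively. For $S\subseteq V_c$, let $E(S)$ be the set of edges inside $S$ and $\bar\delta(S)$ the set of edges between $S$ and $V_c\setminus S$. Put $y^-(S)=\sum_{i\in S}y_{0i}$, $y^+(S)=\sum_{i\in S}y_{i0}$ and $k(S)=\lceil q(S)/Q\rceil$.

The bound LB is the minimum of
$$c(x,y)=\sum_{e\in E(V_c)}c_ex_e+\sum_{i\in V_c}d_iy_{0i}$$
subject to $0\le x,y\le1$ and

$$x(\bar\delta(\{i\}))+y_{0i}+y_{i0}=2\qquad(i\in V_c)\tag{1}$$
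$$x(\bar\delta(S))+y^-(S)+y^+(S)\ge2k(S)\qquad(S\subseteq V_c)\tag{2}$$
$$x(\bar\delta(S))+y^+(S)\ge y^-(S)\qquad(S\subseteq V_c)\tag{3}$$
$$y^-(V_c)=y^+(V_c).\tag{4}$$

For a fixed fleet, both sides of (4) must equal $K$. The constraints (3) are the balancing inequalities. For $|S|=1$, both (2) and (3) follow from (1) and the bounds.

Without (3), no guarantee is possible. Put customers 1 and 2 at the depot, and customers 3 and 4 together at distance 1 from it. Take unit demands and $Q=K=2$. The point with $y_{01}=y_{02}=x_{12}=x_{34}=y_{30}=y_{40}=1$ and all other variables zero costs nothing. It becomes a feasible closed solution when directions are ignored, so it satisfies every symmetric inequality. Yet $\mathrm{OPT}=1$.

Summing (1) over $S$ gives
$$2x(E(S))+x(\bar\delta(S))+y^-(S)+y^+(S)=2|S|.\tag{5}$$
Applying (3) to $V_c\setminus S$ and using (4) gives
$$x(\bar\delta(S))+y^-(S)\ge y^+(S).\tag{6}$$
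Substituting (2), (3) and (6) in turn into (5), we obtain
$$x(E(S))\le|S|-k(S),\qquad x(E(S))+y^-(S)\le|S|,\qquad x(E(S))+y^+(S)\le|S|.\tag{7}$$
These forms also appear in Letchford *et al* (2007). We shall read them as constraints on forests.

### Marked forests

**Definition 1** A *marked forest* is a triple $(F,A,B)$, where $F$ is a forest with vertex set $V_c$ and $A,B\subseteq V_c$. Each component of $F$ contains exactly one vertex of $A$, its *start*, and at most one vertex of $B$, its *mark*. We write $H$ for the spanning tree of $G$ formed by $F$ and the *start edges* $\{0,i\}$, $i\in A$.

We need two theorems of Edmonds (1970). A non-negative edge vector is a convex combination of forests if and only if every non-empty vertex set $U$ spans weight at most $|U|-1$. A vector in the independent set polytopes of two matroids is a convex combination of common independent sets. Linear optimization over the common independent sets takes polynomial time, and hence so does finding such a combination (Grötschel *et al*, 1988).

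**Proposition 1** *Let $(x,y)$ be feasible for the relaxation. Let either $m_i=q_i/Q$ for all $i$, or $m_i=y_{i0}$ for all $i$. There is a random marked forest with*
$$\Pr(e\in F)=x_e,\qquad\Pr(i\in A)=y_{0i},\qquad\Pr(i\in B)=m_i.$$
*If the fleet is fixed, then $|A|=K$ in every outcome. The distribution can be computed from $(x,y)$ in polynomial time.*

**Proof** Take as ground set the customer edges and two copies of each depot edge, a start copy and a mark copy. In the first matroid, a set is independent if its customer edges and start copies form a forest. In the second, a set is independent if its customer edges and mark copies form a forest and, for a fixed fleet, it has at most $K$ start copies.

Give weight $x_e$ to customer edges, $y_{0i}$ to start copies and $m_i$ to mark copies. By (7), every non-empty $S\subseteq V_c$ satisfies
$$x(E(S))\le|S|-1,\qquad x(E(S))+y^-(S)\le|S|,\qquad x(E(S))+m(S)\le|S|.$$
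For $m_i=q_i/Q$, the last inequality follows from $k(S)\ge q(S)/Q$. The weight vector therefore lies in both matroid polytopes, and is the mean of a random common independent set.

By (4) and (5), $x(E(V_c))+y^-(V_c)=n$. A forest in $G$ has at most $n$ edges, so the customer edges and start copies form a spanning tree in every outcome. Each outcome is thus a marked forest. For a fixed fleet, $|A|\le K$ always holds and $|A|$ has mean $K$, so $|A|=K$. □

Note that $\mathbb E[c(H)]=c(x,y)$. The paths in $H$ from the depot to the marks are edge-disjoint, so $\sum_{b\in B}d_b\le c(H)$. Taking expectations for the two choices of $m$ gives
$$R:=\sum_i\frac{q_i}{Q}\,d_i\le c(x,y),\qquad D:=\sum_iy_{i0}\,d_i\le c(x,y).\tag{8}$$

**Proposition 2** *If capacities are ignored, a marked forest yields $|A|$ open routes that serve all customers and cost at most $2c(H)-\sum_{b\in B}d_b$. Every mark is the last customer of its route.*

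**Proof** Consider a component of $F$ together with its start edge. If it has a mark $b$, double all edges off the path from 0 to $b$. Follow an Euler trail from 0 to $b$ and shortcut it, keeping $b$ last. The undoubled path costs at least $d_b$. If there is no mark, double every edge and shortcut. □

## The strength of the relaxation

### Arbitrary demands

In this subsection, demands are scaled so that $Q=1$, and $a^+$ denotes $\max\{a,0\}$. The next proposition is the $\delta$-tank argument with $\delta=1/4$, with a rebate for the last customer.

**Proposition 3** *An open route $(0,v_1,\dots,v_\ell)$ of any load can be split into feasible open routes, each serving consecutive customers, at an extra cost of at most*
$$\frac43\sum_{j=1}^{\ell}\Big(q_{v_j}+\big(q_{v_j}-\tfrac14\big)^+\Big)d_{v_j}-\frac43\,q_{v_\ell}d_{v_\ell}.$$

**Proof** Let $s_j=q_{v_1}+\dots+q_{v_j}$, with $s_0=0$. Let $\Gamma=\theta+\frac34\mathbb Z$, where $\theta$ is uniform on $[0,\frac34)$. Call $v_j$ *hit* if $(s_{j-1},s_j]$ meets $\Gamma$, and *expelled* if $(s_{j-1},s_j-\frac14]$ meets $\Gamma$. These events have probabilities at most $\frac43q_{v_j}$ and $\frac43(q_{v_j}-\frac14)^+$, respectively.

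Cut the route after each hit customer $v_j$ with $j<\ell$, and start a new route at $v_{j+1}$. Each cut adds $d_{v_{j+1}}-c_{v_jv_{j+1}}\le d_{v_j}$ to the cost. An expelled customer $v_j$ is hit, so it is the last of its piece. Remove it from that piece and give it its own route, which adds at most $d_{v_j}$. The expected extra cost is then at most the stated amount.

To check feasibility, consider a piece $v_{a+1},\dots,v_b$. The interval $(s_a,s_{b-1}]$ misses $\Gamma$, so its length is less than $\frac34$. This settles the case in which $v_b$ is expelled. Otherwise $(s_a,s_b-\frac14]$ also misses $\Gamma$, and the load $s_b-s_a$ is less than 1. □

The cheapest splitting into consecutive pieces can be found by a shortest path computation, so no randomization is needed.

**Theorem 1** *Suppose that the fleet is free. A feasible solution of cost at most*
$$2\,\mathrm{LB}+\tfrac13R\le\tfrac73\,\mathrm{LB}$$
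*can be found in deterministic polynomial time. If all demands are equal, the guarantee improves to $2\,\mathrm{LB}$.*

**Proof** Find a marked forest that minimizes
$$W=2c(H)-\sum_{b\in B}\big(1+\tfrac43q_b\big)d_b.$$
This is a weighted intersection problem for the two matroids in Proposition 1. A large common bonus on customer edges and start copies forces $H$ to be spanning.

Apply Proposition 2, and split each route optimally. Every mark is last on its route, so by Proposition 3 the resulting solution costs at most
$$W+\frac43\sum_i\Big(q_i+\big(q_i-\tfrac14\big)^+\Big)d_i.\tag{9}$$

Now apply Proposition 1 to an optimal point of the relaxation, with $m_i=q_i$. The minimum of $W$ is at most its mean under this distribution, which is
$$2\,\mathrm{LB}-\sum_i\big(q_i+\tfrac43q_i^2\big)d_i.$$
Hence (9) is at most
$$2\,\mathrm{LB}+\frac13\sum_iq_id_i+\frac43\sum_i\Big(\big(q_i-\tfrac14\big)^+-q_i^2\Big)d_i.$$
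The last sum is non-positive, since $q^2-q+\frac14=(q-\frac12)^2\ge0$. Finally, $R\le\mathrm{LB}$ by (8).

If all demands equal $q$, put $p=\lfloor1/q\rfloor$. Cut each route after every $p$th customer, using a uniformly random offset and making no cut after the last customer. The expected cost is at most
$$2c(H)-\Big(1+\frac1p\Big)\sum_{b\in B}d_b+\frac1p\sum_id_i.$$
Choose the marked forest to minimize this expression, and again split optimally. Under Proposition 1 the expression has mean $2\,\mathrm{LB}+\frac{1-q(p+1)}{p}\sum_id_i$. This is at most $2\,\mathrm{LB}$ because $q(p+1)>1$. □

The algorithm never solves the relaxation, so it does not need to separate (2). It also covers a fixed charge per vehicle, since adding a non-negative constant to every $d_i$ preserves the triangle inequality. Some freedom in the fleet size is necessary for such an algorithm, because with a fixed fleet even feasibility is a bin packing problem.

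### A lower bound

**Proposition 4** *With a free fleet, $\mathrm{OPT}/\mathrm{LB}$ can be arbitrarily close to 2.*

**Proof** Let $t\ge2$ and $Q=4t$. Take $t$ large customers of demand $2t+1$ and $t$ small customers of demand 1, all at one point at distance 1 from the depot. No two large customers can share a route, so $\mathrm{OPT}\ge t$.

Set $y_{0i}=y_{i0}=1/2$ for large customers and $y_{0i}=y_{i0}=1/t$ for small ones. Set $x_e=1/t$ between a large and a small customer, $x_e=(t-2)/(t(t-1))$ between two small customers, and $x_e=0$ otherwise. This point satisfies (1), (3) and (4), and costs $t/2+1$.

Let $S$ contain $a$ large and $b$ small customers. The left-hand side of (2) equals
$$a+\frac{a(t-b)+(t-a)b}{t}+\left(\frac{2b}{t}+\frac{b(t-b)(t-2)}{t(t-1)}\right).$$
For $b=0$ this is $2a\ge2k(S)$. For $b=t$ it is $t+2\ge a+2$. For $0<b<t$ the second and third terms are each at least 1, so it is again at least $a+2$. Since $q(S)\le2t(a+1)$, we have $2k(S)\le a+2$. Thus (2) holds. □

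### Routes without a capacity limit

When capacities play no role, parity correction improves on doubling, and the fleet size can be respected exactly.

**Theorem 2** *Suppose that $Q\ge q(V_c)$ and that the fleet is fixed at any $K$ with $1\le K\le n$. A solution with exactly $K$ routes and cost at most $\frac{1+\sqrt5}{2}\,\mathrm{LB}$ can be found in deterministic polynomial time.*

We defer the proof to Appendix A. Trying each fleet size gives the same approximation ratio when at most $K$ vehicles may be used.

## Adding further inequalities

### Symmetric inequalities

A symmetric inequality is obtained from a valid inequality for the CVRP by substituting $y_{0i}+y_{i0}$ for the variable of the edge $\{0,i\}$. So $(x,y)$ satisfies all of them if and only if its undirected image is a convex combination of feasible closed solutions. Let $\mathrm{LB}^{\mathrm{sym}}$ be the bound obtained by adding all of them to the relaxation.

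**Theorem 3** *Every feasible instance, with a fixed or free fleet, satisfies $\mathrm{OPT}\le\frac32\,\mathrm{LB}^{\mathrm{sym}}$. Equality holds for an instance with $K=2$ and six customers on a line.*

**Proof** Let $(x,y)$ attain $\mathrm{LB}^{\mathrm{sym}}$. Draw a closed solution whose mean is the undirected image of $(x,y)$. From each route, delete one of its two depot edges, chosen uniformly at random. The result is a feasible open solution with expected cost
$$\sum_ec_ex_e+\frac12\sum_id_i(y_{0i}+y_{i0})\le c(x,y)+\frac12D.$$
By (8), this is at most $\frac32c(x,y)$.

For tightness we construct a family of instances, which will be used again below. Let $a_1,\dots,a_r$ be positive integers with even sum $2\alpha$. Put $N=r+2$, $K=2$ and $Q=2\alpha(N+1)+N$. The depot is at the origin of the real line, and the customers are:

- two *outliers* at $-1$ and $+1$, each of demand $\alpha(N+1)$;
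- $r$ *items* at the origin, of demands $a_i(N+1)$;
- $N$ *spacers* at the origin, each of demand 1.

A set of customers fits in a vehicle if and only if its outliers and items have total demand at most $2\alpha(N+1)$. The instance is therefore feasible, with both outliers on one route and all items on the other. The outliers can be on different routes only if the $a_i$ can be divided into two groups of sum $\alpha$. If there is no such partition, then $\mathrm{OPT}=3$.

Define a point $(x^*,y^*)$ as follows. For every spacer $s$, item $i$ and outlier $o$, set
$$x^*_{is}=\frac2N,\qquad x^*_{os}=\frac1N,\qquad y^*_{0s}=\frac2N,\qquad y^*_{o0}=1.$$
All other variables are zero. This point costs 2, and it can be written as an average in two ways.

First, divide the items into any two groups. For each group, form an open route
$$(0,\text{ spacer},\text{ item},\text{ spacer},\dots,\text{ item},\text{ spacer},\text{ outlier}),$$
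where an empty group gives $(0,\text{ spacer},\text{ outlier})$. The two routes use exactly $N$ spacers, and averaging over all permutations of the spacers gives $(x^*,y^*)$. Hence this point satisfies (1), (3) and (4), which do not involve the demands. If the $a_i$ admit a partition, the point even lies in the COVRP polytope.

Second, take the two closed routes
$$(0,\text{ outlier},\text{ spacer},\text{ outlier},0),\qquad(0,\text{ spacer},\text{ item},\text{ spacer},\dots,\text{ item},\text{ spacer},0),$$
with all items on the second. These are always feasible and also use exactly $N$ spacers. Averaging over permutations of the spacers gives the undirected image of $(x^*,y^*)$. Hence the point satisfies every symmetric inequality, including (2).

Thus $\mathrm{LB}^{\mathrm{sym}}\le2$ for every instance in the family. The choice $r=1$, $a_1=2$ gives six customers and $\mathrm{OPT}=3$. □

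### Asymmetric inequalities

One might hope to close the remaining gap with asymmetric inequalities. The following notion, in the spirit of Karp and Papadimitriou (1982), covers any class whose members can be written down and checked efficiently.

**Definition 2** A class of valid inequalities for the COVRP is *certifiable* if, for every instance, each member has polynomial size and a certificate of membership that can be checked in time polynomial in the size of the instance.

An example is the class of mixed strengthened comb inequalities of Letchford *et al* (2007) with polynomially many teeth. Here the handle and the labelled teeth form the certificate. No separation algorithm is required.

**Theorem 4** *Assume that $\mathcal{NP}\ne\text{co-}\mathcal{NP}$, and let $\mathcal C$ be any certifiable class. There is an instance with $K=2$ and customers on a line for which $\mathrm{OPT}=3$, while the relaxation with all symmetric inequalities and all members of $\mathcal C$ has value 2.*

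**Proof** Use the family from Theorem 3. Suppose that, whenever the $a_i$ admit no partition, some member of $\mathcal C$ is violated by $(x^*,y^*)$. When they do admit a partition, that point lies in the COVRP polytope and violates no valid inequality. A violated member and its certificate would therefore be a short proof that no partition exists. Since the partition problem is $\mathcal{NP}$-complete, this would give $\mathcal{NP}=\text{co-}\mathcal{NP}$.

Hence there is an instance with no partition in which $(x^*,y^*)$ satisfies all of $\mathcal C$. For it, $\mathrm{OPT}=3$ and the bound is at most 2. The bound is at least 2 by Theorem 3. □

## Conclusion

The balancing inequalities were introduced to make an integer programming formulation correct. For metric costs they also give its relaxation a constant worst-case ratio, both for a free fleet and for a fixed fleet without capacities. In each case the proof is a polynomial-time algorithm. For a fixed fleet with capacities, complete knowledge of the closed polytope secures exactly two-thirds of the optimum in the worst case.

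Two constants remain undetermined. The worst-case value of $\mathrm{OPT}/\mathrm{LB}$ for a free fleet lies between 2 and $7/3$. For routes without a capacity limit, we do not know whether the golden ratio can be replaced by $3/2$ for all $K$.

## Appendix A

The proof of Theorem 2 follows Wolsey (1980) in bounding the cost of parity correction by a fractional solution. It follows An *et al* (2015) in sampling a tree and repairing deficient cuts, and the golden ratio arises from the same calculation as theirs. The new difficulty is that the route ends are themselves fractional. We handle this with a partition related to the extreme sets of Watanabe and Nakamura (1987).

A *$T$-join* is an edge set whose odd-degree vertices are exactly those in $T$. We use the following results of Edmonds and Johnson (1973). If $|T|$ is even, a non-negative edge vector that gives weight at least 1 to every cut dominates a convex combination of $T$-joins. A cheapest $T$-join can be found in polynomial time.

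Here $k(S)=1$ for all non-empty $S$, so both (2) and (3) can be separated by minimum cut computations. We can therefore compute an optimal point $(x,y)$ in polynomial time. Apply Proposition 1 with $m_i=y_{i0}$. Since $|B|\le|A|=K$ and $|B|$ has mean $K$, every component of $F$ has exactly one mark.

For $S\subseteq V_c$, put
$$z(S)=x(\bar\delta(S))+y^-(S),\qquad\Delta(S)=2-z(S).$$
Thus $z(S)$ is the weight of the cut around $S$ when the depot edges have weights $y_{0i}$. For non-empty $S$, inequalities (2) and (6) give
$$\Delta(S)\le y^+(S)\le z(S).\tag{A.1}$$
In particular, $\Delta(S)\le1$.

Partition $V_c$ greedily, taking as each successive *part* a non-empty set that minimizes $z$ among the customers not yet assigned. This needs only minimum cut computations. Put
$$g=\frac{\sqrt5-1}{2},\qquad\tau=g^4,\qquad\lambda=2-\tau.$$
Call a part $X$ *active* if $\Delta(X)>\tau$. For $i$ in an active part $X$, set $w_i=(1-\tau/\Delta(X))\,y_{i0}$. Set $w_i=0$ for all other customers.

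**Lemma 1** *Every non-empty $S\subseteq V_c$ satisfies $z(S)+w(S)\ge\lambda$.*

**Proof** We may assume that $\Delta(S)>\tau$. Let $Y$ be an inclusion-minimal minimizer of $z$ among the non-empty subsets of $S$, and let $X$ be the first part that meets $Y$. All of $Y$ was unassigned when $X$ was chosen, so $z(X)\le z(Y)$.

We claim that $Y\subseteq X$. If not, $Y\setminus X$ is a non-empty proper subset of $Y$, so $z(Y\setminus X)>z(Y)$. The minimality of $Y$ also prevents $X$ from being a proper subset of $Y$. Hence $X\setminus Y$ is non-empty, and $z(X\setminus Y)\ge z(X)$ by the choice of $X$. These two inequalities contradict the standard cut inequality $z(X)+z(Y)\ge z(X\setminus Y)+z(Y\setminus X)$.

Now $\Delta(X)\ge\Delta(Y)\ge\Delta(S)>\tau$, so $X$ is active. By (A.1),
$$w(S)\ge\Big(1-\frac{\tau}{\Delta(Y)}\Big)y^+(Y)\ge\Delta(Y)-\tau\ge\Delta(S)-\tau.\qquad\square$$

Call an active part $X$ *served* if $F$ induces a connected graph on $X$ and $X$ contains a mark. Different served parts contain different marks, so they lie in different components of $F$.

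**Lemma 2** *An active part $X$ is served with probability at least $\Delta(X)$.*

**Proof** Let $\kappa$ be the number of components that $F$ induces on $X$, and let $\mu=|B\cap X|\le\kappa$. The indicator that $X$ is served is at least $\mu-2(\kappa-1)$. Indeed, the two are equal when $\kappa=1$, and the latter is non-positive when $\kappa\ge2$. We have $\mathbb E[\mu]=y^+(X)$, and (5) gives
$$\mathbb E[\kappa]=|X|-x(E(X))=\tfrac12\big(z(X)+y^+(X)\big).$$
The probability is therefore at least $2-z(X)$. □

**Lemma 3** *Let $J$ be an edge set of $G$. Suppose that each component of $F$ contains at most one customer of odd degree in the multigraph $H+J$. Then $K$ non-empty open routes that serve all customers and cost at most $c(H)+c(J)$ can be found in polynomial time.*

**Proof** By shortcutting pairs of depot edges, we may assume that $J$ has at most one depot edge. For each odd-degree customer, remove from $H+J$ the path in $H$ from the depot to that customer. These paths are edge-disjoint. All remaining degrees are even, so the remaining edges decompose into cycles.

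Consider a cycle through the depot. If it contains the depot edge of $J$, delete that edge. Otherwise it contains two start edges, leading to different customers, and we delete one of its customer edges. Together with the removed paths, this gives $K$ walks from the depot, one beginning with each start edge. The ends of all deleted edges lie on these walks.

Suppose that some customer lies on no walk. Every component of $F$ has its start on a walk, so some edge of $F$ joins a customer on a walk to a customer on none. This edge belongs to an unused cycle that avoids the depot. Splice that cycle into the walk, and repeat until all customers are covered. Finally, shortcut repeated visits, keeping the first customer of each walk in place. □

**Proof of Theorem 2** Fix an outcome $(F,A,B)$. For each served part $X$, add a new vertex $h_X$, joined by edges of cost zero to the depot and to every customer in $X$. Let $T$ consist of the odd-degree customers of $H$, the new vertices, and the depot if this is needed to make $|T|$ even.

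Define a vector $u$ on the enlarged graph by giving $\lambda u$ the following values:

- $x_e$ on each customer edge $e$;
- $y_{0i}$ on $\{0,i\}$ if $i$ lies in a served part, and $y_{0i}+w_i$ otherwise;
- $w_i$ on $\{h_X,i\}$ for $i\in X$, and $\lambda-w(X)$ on $\{h_X,0\}$.

This vector is non-negative, since $w(X)\le y^+(X)\le z(X)<\lambda$ for an active part. Each $h_X$ has degree exactly 1 under $u$.

We check that every cut has $u$-weight at least 1. Let $U$ be its side not containing the depot, and let $S=U\cap V_c$. If $U$ contains no new vertex, then $\lambda$ times the weight is at least $z(S)+w(S)$, and Lemma 1 applies. If $U$ contains some $h_X$, then $\lambda$ times the weight is at least $z(S)+\lambda-w(S\cap X)$. This is at least $\lambda$, because $w(S\cap X)\le y^+(S)\le z(S)$.

Hence $u$ dominates a convex combination of $T$-joins. Each of these has degree at least 1 at every $h_X$, and the mean degree there is at most 1. So each has degree exactly 1 at every $h_X$. It follows that a cheapest $T$-join with this degree property costs at most $c(u)$. It can be found by adding a large constant to the cost of every edge at a new vertex.

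Delete the new vertices from this join, and call the result $J$. The odd-degree customers of $H+J$ are exactly the customers that were joined to new vertices. There is at most one in each served part, and therefore at most one in each component of $F$. Lemma 3 gives a solution of cost at most $c(H)+c(u)$.

By Lemma 2, a customer $i$ in an active part $X$ contributes to $\lambda\,\mathbb E[c(u)]$, beyond its share of LB, at most
$$\big(1-\Delta(X)\big)\Big(1-\frac{\tau}{\Delta(X)}\Big)y_{i0}d_i\le(1-\sqrt\tau)^2\,y_{i0}d_i.$$
The inequality holds because $\Delta(X)+\tau/\Delta(X)\ge2\sqrt\tau$. Since $g^2=1-g$, we have $1-\sqrt\tau=g$, $\tau=2-3g$ and $\lambda=3g$. The expected cost of this solution is thus at most
$$\mathrm{LB}+\frac{\mathrm{LB}+g^2D}{3g}.\tag{A.2}$$
Proposition 2 gives a second solution with $K$ routes, of expected cost at most
$$2\,\mathrm{LB}-D.\tag{A.3}$$

If $D\ge g^2\,\mathrm{LB}$, then (A.3) is at most $(2-g^2)\,\mathrm{LB}=(1+g)\,\mathrm{LB}$. Otherwise, since $1+g^4=3g^2$, the bound (A.2) is at most $(1+g)\,\mathrm{LB}$. The distribution has polynomially many outcomes, so we can construct both solutions for each outcome and return the cheapest. As $1+g=(1+\sqrt5)/2$, the theorem follows. □
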